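# Worst-Case Station Capacity for Forecast-Based Recovery in Distributed EV Charging

Claude

*Autonomous unpublished manuscript*

**Abstract**—A recent defense for distributed electric vehicle (EV) charging lets each attacked EV fix its own schedule from a price forecast based on certified fleet features. We determine the worst-case station capacity that such recovery requires, relative to full coordination, when EVs are cut off before coordination starts. With the features used in that defense, every forecaster and every recovery rule needs a factor $\Omega(\log T)$ over $T$ slots, the same order as uniform charging with no forecast. For $T=24$, one attacked EV among 25 already forces a factor of $9/5$. We then consider summaries computed separately for each availability window, for fleets with arbitrary rates and laxities. The total energy and rated power of each window give a factor $\Theta(\sqrt{\log T})$. For every fixed $d$, the best summary with $d$ numbers per window, continuous in the EV sizes, gives $\Theta((\log T)^{1/(2d+1)})$, and an explicit price rule attains this order. Within this class, $\Theta(\log\log T)$ numbers per window are necessary and sufficient for a constant factor.

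## I. Introduction

Coordination lets a charging station serve a fleet with a small power rating. An attack that disconnects some EVs from the operator puts this saving at risk, because those EVs must choose their schedules alone.

Islam *et al.* [1] detect such attacks cryptographically. Each victim then computes a fixed schedule from a learned price forecast, while the other EVs continue with the alternating direction method of multipliers (ADMM). The forecaster receives the total energy request and, for each slot, the number, rated power, and average required power of the EVs present. The iteration converges if the remaining problem is feasible, and otherwise its primal residual stays bounded away from zero [1, Thm. 2]. In simulations, at least 97.8% of the runs converge with up to 70% of the EVs attacked.

This paper asks whether a better forecaster could turn that success rate into a guarantee at a station sized for coordinated charging. It cannot, because fleets with identical features can require incompatible schedules from the same EV. We then determine how much better features can help.

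### A. Related Work and Research Gaps

The lower bound in [1, Thm. 4] concerns the cost of one EV under a given forecast error. It does not address feasibility or the information in the forecaster's inputs.

Uniform charging is the average-rate rule of Yao *et al.* [2]. Nakahira *et al.* [3] study local deadline schedulers that minimize load variance. At the other extreme, Cummings *et al.* [4] show that a coordinator who solves the whole problem can induce a nearly feasible, nearly optimal solution by broadcasting regularized dual prices. Work on aggregate flexibility describes exactly which loads a fleet can follow [5] and notes that adding up individual limits overstates this set [6]. We are not aware of earlier bounds that relate the size of a fleet summary to the capacity needed by local decisions.

Our proofs use several existing ideas. Chen *et al.* [7], [8] bound the effect of reduced laxity in machine minimization, and the enlargement of a set of slots in Lemma 1 is adapted from that line of work. Im *et al.* [9] group jobs by the logarithm of their relative laxity and give priority to short jobs. Lemma 2 is a weighted estimate of John–Nirenberg type [10]. Antipodal arguments against continuous encodings are classical in approximation theory [11].

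**Table I. Worst-case capacity factor of the best recovery rule**

| Certified fleet information | Factor | Result |
|---|---|---|
| None | $\Theta(\log T)$ | Theorem 1 |
| Slot features, including those of [1] | $\Theta(\log T)$ | Theorem 1 |
| Count, energy, and rated power per window | $\Theta(\sqrt{\log T})$ | Theorem 2 |
| Best window summary of fixed size $d$ | $\Theta((\log T)^{1/(2d+1)})$ | Theorem 3 |
| Best window summary of size $\log_2\log_2T+O(1)$ | $\Theta(1)$ | Theorem 4 |

### B. Contributions

Table I summarizes the results, using the feature classes defined in Sections II and IV.

- *A limit for every forecaster:* In the worst case, the features of [1] improve on uniform charging by at most a constant factor (Theorem 1). For the protocol of [1], the lower bounds persist at any fixed attack onset if enough small EVs are added (Corollary 1).
- *The exact exponent for window summaries:* We prove bounds of matching order for the usual window totals and for the best summary of each fixed size (Theorems 2 and 3). One suitably chosen number per window is asymptotically better than energy and rated power together.
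- *The threshold for a constant factor:* Window summaries achieve a constant factor exactly when their size is at least of order $\log\log T$ (Theorem 4).

Sections II and III give the model and the limits of slot features. Section IV treats window summaries, Section V works out the 24-slot example, and Sections VI and VII discuss the results. The remaining proofs are in the Appendix.

## II. System Model and Local Recovery

### A. System Model

The horizon consists of $T\ge2$ slots of unit duration, and $L=\log_2T$. The *registration* of EV $i$ consists of a window $\mathcal T_i$ of $n_i$ consecutive slots, a rated power $p_i$, and an energy request $0<E_i\le p_in_i$. Its feasible set $\mathcal X_i$ contains the schedules that vanish outside $\mathcal T_i$ and satisfy

$$0\le x_i(t)\le p_i,\qquad \sum_t x_i(t)=E_i .$$

Its *average power*, *laxity*, and *tightness* are

$$a_i=\frac{E_i}{n_i},\qquad \ell_i=1-\frac{a_i}{p_i},\qquad h_i=\max\Big\{1,\log_2\frac1{\ell_i}\Big\},$$

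with $h_i=\infty$ if $\ell_i=0$. Thus, the EV can stay idle in any set of at most $\ell_in_i$ slots of its window.

A fleet is *admissible* if it has feasible schedules with total load at most $1$ in every slot. This fixes the unit of power.

### B. Recovery From Certified Features

Before a session, all EVs receive the same message, which is a function of the registrations. A *recovery rule* is any map from this message and an EV's own registration to a schedule $\hat{\mathbf x}_i\in\mathcal X_i$. The rule may be tailored to the station rating, tariff, base load, and past sessions. We impose no computational or continuity restriction on it.

*Slot features* are the total energy $\sum_iE_i$ together with any number of profiles

$$\chi_g(t)=\sum_{i:\,t\in\mathcal T_i}g(a_i,p_i),\tag{1}$$

where the functions $g$ are arbitrary. The fleet features of [1] correspond to $g=1$, $g=p$, and $g=a$, some also divided by the station rating $P$.

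In [1], a forecaster maps these features to a price $\hat{\boldsymbol\lambda}$. Each initial schedule $\mathbf x_i^0$ depends only on $\hat{\boldsymbol\lambda}$ and the EV's registration. With $N$ EVs, $\mathbf s^k=\sum_i\mathbf x_i^k$, $\mathbf z^0=\mathbf s^0$, and $\boldsymbol\lambda^0=\hat{\boldsymbol\lambda}$, the iteration is

$$
\begin{aligned}
\mathbf v^k&=(\mathbf z^k-\mathbf s^k)/N-\boldsymbol\lambda^k/\rho,\\
\mathbf x_i^{k+1}&=\arg\min_{\mathbf x\in\mathcal X_i}\ \varphi_i(\mathbf x)+\tfrac\rho2\|\mathbf x-\mathbf x_i^k-\mathbf v^k\|_2^2,\\
\boldsymbol\lambda^{k+1}&=\boldsymbol\lambda^k+\tfrac\rho N(\mathbf s^{k+1}-\mathbf z^{k+1}).
\end{aligned}\tag{2}
$$

Here $\varphi_i$ is a convex preference cost determined by the registration, and the operator's update satisfies $\mathbf z^{k+1}\in[0,P]^T$. An EV attacked at iteration $k_0$ adopts

$$\hat{\mathbf x}_i=\arg\min_{\mathbf x\in\mathcal X_i}\ \varphi_i(\mathbf x)+\hat{\boldsymbol\lambda}^{\top}\mathbf x+\tfrac{\tilde\rho}2\|\mathbf x-\mathbf x_i^{k_0}\|_2^2.\tag{3}$$

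For $k_0=0$, this is a recovery rule in our sense.

## III. Threat Model

The operator and all EVs are honest, and the initial message is correct. The attacker only withholds the later broadcasts from a set $\mathcal A$ of EVs, which then follow the recovery rule.

Let $P_{\mathcal A}$ be the smallest achievable peak load when these schedules are fixed and the other EVs are scheduled optimally. The *capacity factor* of a choice of message is

$$\kappa=\inf_{\text{rules}}\ \sup_{\text{admissible fleets}}\ \max_{\mathcal A}\ P_{\mathcal A}\ \ge1.$$

If $P<\kappa$, every rule leaves an infeasible problem for some admissible fleet and some attack. If $P>\kappa$, some rule always leaves a feasible one.

**Theorem 1 (Slot features).** *Suppose the message consists of slot features.*

*(a) For $T=24$, $\kappa\ge9/5$. This holds for fleets of 25 EVs with equal rated power, one of which is attacked.*

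*(b) If $m\ge1$ is an integer and $T\ge2^{2m+1}$, then $\kappa\ge m/2$. This holds for fleets of $3m$ EVs with $p_i=1$ and $\ell_i=1/2$, of which $m$ are attacked. In particular, $\kappa\ge(L-3)/4$.*

*(c) Uniform charging, which uses no message, gives $\kappa\le2+2\ln T$.*

The lower bounds exploit one fact: cutting a window into consecutive pieces with the same $(a_i,p_i)$ changes no slot feature. Short, urgent stays can therefore look like parts of long, flexible ones. Part (c) is an elementary estimate included for comparison.

**Corollary 1 (Later onsets).** *Let $T=24$ and $1\le P<9/5$, or let $T\ge2^{2m+1}$ and $1\le P<m/2$. Fix any onset $k_0\ge0$, any forecaster based on slot features, and any $\rho,\tilde\rho>0$. There is an admissible fleet for which running (2) up to iteration $k_0$ and applying (3) to one EV, respectively $m$ EVs, leaves an infeasible problem. The fleet contains additional small EVs whose number depends on $k_0$, $T$, and $P$.*

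These results are consistent with [1, Thm. 2], which assumes that the remaining problem is feasible. They show that, at these ratings, no training of the forecaster can ensure that assumption.

## IV. Proposed Window Summaries

### A. Summaries and the Price Rule

A *window summary of size $d$* assigns to every window $I$ a map $\sigma_I$ into $\mathbb R^d$. Its argument is the list of pairs $(a_i,\ell_i)$ of the EVs with $\mathcal T_i=I$. We require only that $\sigma_I$ be continuous in the sizes $a_i$ when the number of EVs and their laxities are fixed. The message contains all values $\sigma_I$ and the number of EVs of each window.

This class includes every sum $\sum_i a_i\,g(I,\ell_i)$, even for discontinuous $g$, and every continuous learned encoder of a window's registrations. Let $\kappa_d$ be the infimum of the capacity factor over summaries of size $d$.

Our explicit rule applies to a class $\mathcal C$ of EVs with weights $w_j\ge0$. Let $\bar n_i$ be the smallest power of two that is at least $n_i$. EV $i\in\mathcal C$ computes

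$$\hat\lambda_i(t)=\sum_{j\in\mathcal C:\ t\in\mathcal T_j,\ n_j\le\bar n_i}w_ja_j,\qquad k_i=\lfloor2^{-h_i}n_i\rfloor+1\le n_i.\tag{4}$$

Under the *price rule*, it stays idle in the $k_i-1$ most expensive slots of its window, with ties broken arbitrarily, and charges uniformly in the others. Since $2^{-h_i}=\min\{\ell_i,1/2\}$, its power is

$$\frac{E_i}{n_i-k_i+1}\le\frac{a_i}{1-2^{-h_i}}\le\min\{p_i,2a_i\},\tag{5}$$

so the schedule is feasible. The rule needs one number per window and class, namely $\sum_jw_ja_j$. It also suffices to broadcast the $\lceil L\rceil+1$ price vectors (4) of each class.

### B. Theoretical Guarantees

**Theorem 2 (Window totals).** *If the message gives the number, total energy, and total rated power of the EVs of each window, then*

$$\lfloor\sqrt L\rfloor/6\le\kappa\le76\sqrt L .$$

*The lower bound holds for equal rated powers. On admissible fleets with $h_i\le h$ for all $i$, the price rule achieves $P_{\mathcal A}\le19+32h$ from the energy totals alone.*

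Window totals thus give a constant factor on the fleets of Theorem 1(b). The remaining difficulty comes from EVs with little laxity, and the next theorem shows how far any summary can reduce it.

**Theorem 3 (Optimal window summaries).** *For all $d\ge0$ and $T\ge2$,*

$$\frac1{144}\,L^{1/(2d+1)}\le\kappa_d\le(82d+26)\,L^{1/(2d+1)} .$$

*The upper bound uses the sums of $a_i\sqrt{h_i}$ over $d$ ranges of tightness.*

The exponent arises as follows. At a capacity cost of $O(K)$, one such sum handles a range of tightness whose endpoints differ by a factor $K^2$. Uniform charging handles all tightness above $L/K$ at the same cost. The ranges meet when $K^{2d}=L/K$.

**Theorem 4 (Constant capacity factor).** *If $d\ge1+\lceil\log_2(1+2\ln T)\rceil$, then $\kappa_d\le133$. Conversely, $\kappa_d\le C$ implies*

$$2d+1\ge\frac{\log_2\log_2T}{\log_2(144C)} .$$

## V. A Worked Example With 24 Slots

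This section proves Theorem 1(a). All EVs have rated power $1$. Let $B=\{9,\dots,13\}$ and

$$H=\sum_{n=5}^{12}\frac1n=1.0198\ldots,\qquad \alpha_j=\frac1{(j+4)H},\quad j=1,\dots,8,$$

so that $\sum_j\alpha_j=1$. For each $t\in B$, fleet $\mathcal F_t$ contains a *victim* with window $B$ and energy $4$. For each $j$, it also contains three EVs with average power $\alpha_j$ and windows

$$\{9-j,\dots,t-1\},\qquad\{t\},\qquad\{t+1,\dots,13+j\}.$$

These three windows partition an interval that does not depend on $t$. The five fleets therefore have identical slot features.

Each fleet is admissible. The left and right EVs of index $j$ request at most $(j+4)\alpha_j<1$ each, and can charge entirely in slots $9-j$ and $13+j$. The eight single-slot EVs draw a total of $1$ in slot $t$. The victim draws $1$ in each of the other four slots of $B$.

When attacked, the victim chooses the same schedule in all five fleets. That schedule draws at least $4/5$ in some slot $t\in B$. In $\mathcal F_t$, the load in this slot is at least $9/5$. ∎

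## VI. Discussion and Limitations

The experiments in [1] set the rating 20% above the peak of uniform charging. At that rating, uniform recovery is feasible under every attack. Our bounds concern stations rated for the smaller peak that coordination makes possible.

The results have four limitations. First, they are worst-case statements and do not estimate failure rates on real fleets. The lower bounds in Theorems 2 and 3 use very small laxities, and that in Theorem 3 also uses very different rated powers.

Second, the constants are large. At $T=24$, the upper bounds in Theorems 2–4 do not improve on Theorem 1(c). Theorem 3 also leaves a gap of order $d$ when $d$ grows with $T$.

Third, the lower bounds apply to the stated feature classes. They do not cover a message obtained by solving the coupled problem, as in [4], or general features in which an EV's contribution varies within its window. Except for Corollary 1, they assume that the attack precedes the iteration.

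Fourth, the upper bounds guarantee feasibility but not low cost. They hold at every onset, provided that every disconnected EV follows the rule. The rule in Theorem 4 solves a finite linear program, and we make no claim about its running time.

## VII. Conclusion

The worst-case capacity needed for forecast-based recovery is limited by the certified features, whatever model processes them. Slot features require a logarithmic factor, and window totals require its square root. The best window summary of fixed size $d$ lowers the exponent to $1/(2d+1)$, and a constant factor becomes possible at size $\Theta(\log\log T)$.

## Appendix: Proofs

We begin with two observations and three lemmas. In an admissible fleet, the unattacked EVs can keep schedules $\mathbf x_i^*$ with total load at most $1$. Hence, for every $\mathcal A$,

$$P_{\mathcal A}\le1+\max_t\sum_{i}\hat x_i(t).\tag{6}$$

A window that contains slots $s$ and $t$ has at least $|s-t|+1$ slots. Therefore,

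$$\sum_{i:\,t\in\mathcal T_i}a_i=\sum_s\sum_{i:\,t\in\mathcal T_i}\frac{x_i^*(s)}{n_i}\le\sum_s\frac1{|s-t|+1}\le1+2\ln T.\tag{7}$$

For a set $S$ of slots, write $m_i=|S\cap\mathcal T_i|$. For EVs with $m_i>0$, write $u_i=\log_2(2n_i/m_i)\ge1$. Sums involving $m_i$ run over these EVs.

**Lemma 1 (Enlarged cuts).** *For every admissible fleet, set $S$, and integer $q\ge0$,*

$$\sum_{i:\ u_i-h_i\le q\le u_i}a_im_i\le4|S|.$$

*Proof:* Extend the horizon to $\mathbb Z$ and sweep it from left to right with a queue. At each slot of $S$, add $2^q$ tokens. Then, at every slot, remove one token if the queue is nonempty, and mark the slot if a token is removed. Repeat from right to left with a new queue. The set $S'$ of slots marked in either sweep contains $S$ and has at most $2^{q+1}|S|$ elements.

Consider an EV in the sum, so that $2^{1-h_i}n_i\le2^qm_i\le2n_i$. We show that it receives at least $2^{q-1}a_im_i$ units of energy in $S'$ under any feasible schedule. If $\mathcal T_i\subseteq S'$, it receives $a_in_i$, which is enough.

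Otherwise, some $t_0\in\mathcal T_i$ is unmarked, and both queues are empty at $t_0$. In the first sweep, all tokens added in $\mathcal T_i$ to the left of $t_0$ are removed in that part of $\mathcal T_i$. The same holds to the right of $t_0$ in the second sweep. Hence,

$$2^qm_i\le|S'\cap\mathcal T_i|<n_i .$$

It follows that $h_i>1$, so $\ell_in_i=2^{-h_i}n_i\le2^{q-1}m_i$. The energy received in $S'$ is at least

$$E_i-p_i(n_i-2^qm_i)=p_i(2^qm_i-\ell_in_i)\ge2^{q-1}a_im_i .$$

The schedules $\mathbf x_i^*$ deliver at most $|S'|\le2^{q+1}|S|$ in $S'$, which proves the claim. ∎

**Lemma 2 (Average prices).** *Consider a set $\mathcal C$ of EVs of an admissible fleet whose windows lie in an interval of at most $5n$ slots. Let $0\le w_i\le\min\{\bar w,\mu h_i\}$ and $1\le|S|\le n$. Then*

$$\frac1{|S|}\sum_{t\in S}\ \sum_{i\in\mathcal C:\,t\in\mathcal T_i}w_ia_i\le9\bar w+8\mu\log_2\frac{2n}{|S|}.$$

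*Proof:* The double sum equals $\sum_{i\in\mathcal C}w_ia_im_i$. Put $U=\log_2(2n/|S|)$. Every EV is in at least one of three cases.

1. If $u_i\le h_i$, it appears in Lemma 1 with $q=0$. These EVs contribute at most $4\bar w|S|$.
2. If $u_i>U$, then $a_im_i<E_i|S|/n$. Admissibility gives $\sum_{i\in\mathcal C}E_i\le5n$, so these EVs contribute at most $5\bar w|S|$.
3. If $h_i<u_i\le U$, it appears in Lemma 1 for at least $\lfloor h_i\rfloor\ge h_i/2$ integers $q\in[1,U]$. Summing over $q$ gives $\sum h_ia_im_i\le8U|S|$, so these EVs contribute at most $8\mu U|S|$. ∎

Suppose the weights in (4) satisfy $w_j\le\min\{\bar w,\mu h_j\}$. The windows that contribute to $\hat\lambda_i$ on $\mathcal T_i$ meet $\mathcal T_i$ and are shorter than $2n_i$, so they lie within $5n_i$ consecutive slots. Apply Lemma 2 to these EVs, with $n=n_i$ and $S$ the $k_i$ most expensive slots of $\mathcal T_i$. Since $\log_2(2n_i/k_i)\le1+h_i\le2h_i$, we obtain

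$$\hat\lambda_i(t)\le9\bar w+16\mu h_i\quad\text{in every slot where EV } i \text{ charges under the price rule.}\tag{8}$$

**Lemma 3 (A hidden slot).** *Let the fleets $\mathcal F_t$, $t\in S$, produce the same message, and let $\mathcal W$ be a family of disjoint windows covering $S$. For each $I\in\mathcal W$, suppose that one registration with window $I$, laxity $\ell$, and rated power at least $p$ occurs in every $\mathcal F_t$ with $t\in S\cap I$. If $|S|\ge2\ell\sum_{I\in\mathcal W}|I|$, then under any rule, this EV of $\mathcal F_t$ draws at least $p/2$ in slot $t$ on average over $t\in S$.*

*Proof:* The recovered schedule for window $I$ does not depend on $t$. Dividing it by its rated power gives $y_I:I\to[0,1]$ with $\sum_{s\in I}(1-y_I(s))=\ell|I|$. Hence,

$$\sum_{I\in\mathcal W}\sum_{t\in S\cap I}y_I(t)\ge|S|-\ell\sum_{I\in\mathcal W}|I|\ge|S|/2.\qquad∎$$

***Proof of Theorem 1:*** Part (a) is proved in Section V, and (c) follows from (6) and (7).

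For (b), relabel the slots. Let $B=W_0=\{0,\dots,2^m-1\}$, and let $W_r$ extend $B$ by $e_r=2^m(2^r-1)$ slots on each side. Then $|W_m|=2^{2m+1}-2^m<T$. For $t\in B$, let $J_r(t)\subseteq B$ be the dyadic block of length $2^r$ containing $t$.

For each $r=1,\dots,m$, cut $W_r$ into $J_r(t)$ and the parts to its left and right. Fleet $\mathcal F_t$ has one EV with $p_i=1$ and $a_i=1/2$ on each of these $3m$ windows. Its slot features do not depend on $t$.

The left EV of level $r$ requests less than $(e_r+2^m)/2=e_r-e_{r-1}$. It can therefore charge in the left part of $W_r\setminus W_{r-1}$, and the right EV can use the right part. The middle EV can charge in $J_r(t)\setminus J_{r-1}(t)$. All these sets are disjoint, so $\mathcal F_t$ is admissible.

Attack the $m$ middle EVs. The recovered schedule of the EV with window $J$ is the same for all $t\in J$ and sums to $|J|/2$. For uniform $t\in B$, each level thus contributes $1/2$ in expectation to the load of $\mathcal F_t$ in slot $t$. Some $t$ gives $P_{\mathcal A}\ge m/2$. Taking $m=\lfloor(L-1)/2\rfloor$ gives the last claim, which is trivial for $L<3$. ∎

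***Proof of Corollary 1:*** Both constructions leave a slot outside all windows. To every $\mathcal F_t$, add the same collection of identical EVs confined to that slot, with total energy and total rated power $1$. The fleets remain admissible and share one forecast $\hat{\boldsymbol\lambda}$. Their common size $N$ can be made arbitrarily large, while $M=P+\sum_ip_i$ stays fixed.

By (2),

$$\mathbf v^k+\frac{\hat{\boldsymbol\lambda}}\rho=-\frac1N\Big[\mathbf s^k-\mathbf z^k+\sum_{j=1}^k(\mathbf s^j-\mathbf z^j)\Big],$$

which has Euclidean norm at most $(k+1)M\sqrt T/N$.

Consider the recovery rule that starts at $\mathbf x_i^0$, performs $k_0$ local updates with $-\hat{\boldsymbol\lambda}/\rho$ in place of $\mathbf v^k$, and then applies (3). Proximal maps are nonexpansive, so its output is within $k_0^2M\sqrt T/N$ of the actual recovered schedule. By the proof of Theorem 1, this rule forces a load of at least $9/5$, respectively $m/2$, in some $\mathcal F_t$. For sufficiently large $N$, the actual load therefore exceeds $P$. ∎

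***Proof of Theorem 2:*** *Upper bound.* Use one class containing all EVs, with $w_j=\bar w=\mu=1$. Let the EVs with $h_i\le h$ follow the price rule. Among those charging in slot $t$, choose one with a longest window. Its price counts all of them, so by (8) their average powers sum to at most $9+16h$. By (5), their load is at most $18+32h$. Together with (6), this proves the last statement.

For a general fleet, take $h=\sqrt L$ and let the other EVs charge uniformly. Lemma 2 with $S=\{t\}$, $n=T$, $w_i=\bar w=1$, and $\mu=1/\sqrt L$ bounds their load by $9+16\sqrt L$. Thus, $\kappa\le28+48\sqrt L\le76\sqrt L$.

*Lower bound.* Let $K=\lfloor\sqrt L\rfloor$ and $\ell=2^{-K}$. We may assume $K\ge2$. Build a tree with levels $1,\dots,K$ whose root has $2^{K(K-1)}\le T$ slots. For every window $I$ above the last level, partition its left half into children of length $\ell|I|$. The leaves are single slots. Their set $S$ fills a fraction $2^{-(K-r)}\ge2\ell$ of every level-$r$ window.

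For $t\in S$, fleet $\mathcal F_t$ has two EVs of rated power $1$ on every tree window $I$. Their energies are $(1-\ell)|I|$ and $\ell|I|$ if $t\in I$, and $|I|/2$ each otherwise. The window totals do not depend on $t$.

Each EV with energy at most $|I|/2$ can charge in the right half of $I$, or in $I$ itself if $I$ is a leaf. These sets are disjoint for different windows, so this load is at most $2$. The remaining $K$ EVs have nested windows. Each one above the last level can avoid the child containing $t$, so their total load is at most $1$.

Lemma 3, applied at each level, shows that attacking these $K$ EVs forces a load of at least $K/2$ for some $t$. Dividing all energies and powers by $3$ makes the fleets admissible and gives $\kappa\ge K/6$. ∎

***Proof of Theorem 3:*** *Upper bound.* Let $K=L^{1/(2d+1)}$. For $r=0,\dots,d-1$, let class $r$ contain the EVs with $K^{2r}\le h_i<K^{2r+2}$, with weights $w_i=\sqrt{h_i}/K^r\in[1,K)$. The $d$ sums $\sum_i w_ia_i$ form a window summary. Each class follows its own price rule.

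In class $r$, we have $w_i\le w_i^2=K^{-2r}h_i$. Hence, (8) holds with $\bar w=K$ and $\mu=K^{-2r}$, and its right-hand side is $9K+16w_i^2$.

Fix a slot $t$. Let $W(w)$ be the sum of $w_ia_i$ over the EVs of this class that charge in $t$ and have $w_i\le w$. If there are any, the price of one with a longest window counts all of them. Thus, $W(w)\le9K+16w^2$. Since $1/w_i=1/K+\int_{w_i}^Kw^{-2}\,dw$, the EVs of the class that charge in $t$ satisfy

$$\sum_ia_i=\frac{W(K)}K+\int_1^K\frac{W(w)}{w^2}\,dw\le9+16K+25(K-1)\le41K .$$

By (5), each class draws at most $82K$.

The EVs with $h_i\ge K^{2d}$ charge uniformly. Lemma 2 with $S=\{t\}$, $n=T$, $w_i=\bar w=1$, and $\mu=K^{-2d}$ bounds their load by $9+16K$. By (6), $\kappa_d\le10+16K+82dK\le(82d+26)K$.

*Lower bound.* Let $\Lambda=L^{1/(2d+1)}$ and $L_0=\lfloor L\rfloor$. Since $\kappa_d\ge1$, we may assume $\Lambda\ge4$. The inequalities $L_0\ge L/2$ and $2(d+1)^2\le2^{2d+1}$ give $(L_0/(d+1)^2)^{1/(2d+1)}\ge\Lambda/2\ge2$. There is therefore an even integer $K\ge2$ with

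$$K\ge\Lambda/4,\qquad(d+1)^2K^{2d+1}\le L_0.\tag{9}$$

Rescale the unit of power so that admissible fleets are those that can be served with peak $9$. Fix any summary and any rule. We will force a load of $K/4$, which gives $\kappa_d\ge K/36\ge\Lambda/144$.

*Step 1: Two indistinguishable groups per window.* Let $c=2(d+1)$. For $\nu=0,\dots,d$, an EV of *type* $\nu$ has laxity $\ell^{(\nu)}=2^{-cK^{2\nu}}\le1/4$.

For a window $I$ and a point $\xi$ on the boundary of $[-1,1]^{d+1}$, let $G_I(\xi)$ contain one EV of each type $\nu$, with window $I$ and average power $K^{-\nu}\max\{1/K,\xi_\nu\}$. Its average power is at most $K^{-\nu}$, and its rated power is at most $\frac43K^{-\nu}$.

The Borsuk–Ulam theorem [12] states that a continuous map from the $d$-sphere to $\mathbb R^d$ takes equal values at some antipodal pair. By radial projection, it also applies to the boundary of the cube. Hence, for some $\xi$, the groups $G_I(\xi)$ and $G_I(-\xi)$ have the same summary.

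After changing the sign of $\xi$ if necessary, choose $j$ with $\xi_j=1$, and call $j$ the *color* of $I$. Call $G_I(\xi)$ *heavy* and $G_I(-\xi)$ *light*. Their type-$j$ EVs have average powers $K^{-j}$ and $K^{-j-1}$, respectively.

*Step 2: Nested windows of one color.* Consider the dyadic windows within the first $2^{L_0}$ slots. Each of these slots lies in $L_0+1$ such windows. Hence, there are a color $j$ and a set $S_0$ of at least $2^{L_0}/(d+1)$ slots, each of which lies in at least $L_0/(d+1)$ windows of color $j$. Set

$$g=cK^j,\qquad D=\frac{K^{j+1}}2,\qquad b=\begin{cases}cK^{j-1},&j\ge1,\\0,&j=0.\end{cases}$$

For $t\in S_0$, let $I_1(t)$ be the largest dyadic window of color $j$ containing $t$. Let $I_{r+1}(t)$ be the largest such window of length at most $2^{-g}|I_r(t)|$. Each selection uses up at most $g$ window lengths, and $gD\le L_0/(d+1)$ by (9). Thus, $I_1(t),\dots,I_D(t)$ all exist.

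The selection proceeds from large windows to small ones. If $t'\in S_0\cap I_r(t)$, then $t$ and $t'$ therefore have the same first $r$ selected windows. It follows that distinct windows of one level are disjoint and that no window occurs at two levels.

*Step 3: Thinning.* For each $r<D$, divide $I_r(t)$ into $2^b$ equal intervals and record the index of the one containing $t$. Since $b\le g$, this interval also contains $I_{r+1}(t)$. Let $S\subseteq S_0$ consist of the slots with a most frequent record.

We have $bD\le cK^{2j}/2$ and $\sqrt{\ell^{(j)}}\le2^{-(d+1)}\le1/(2(d+1))$. Therefore,

$$|S|\ge\frac{2^{L_0-bD}}{d+1}\ge\frac{\sqrt{\ell^{(j)}}}{d+1}\,2^{L_0}\ge2\ell^{(j)}2^{L_0}.\tag{10}$$

Let $\mathcal W_r=\{I_r(t):t\in S\}$, and let $U_r$ be the union of these windows. For $r>D$, set $U_r=I_r(t)=\emptyset$. Inside any $I\in\mathcal W_r$, the set $U_{r+1}$ lies in a single one of the $2^b$ intervals. By induction,

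$$|I\cap U_{r+s}|\le2^{-bs}|I|\qquad(I\in\mathcal W_r,\ s\ge1).\tag{11}$$

For $t\in S$, define $\mathcal F_t$ by placing on each window of $\mathcal W_1\cup\dots\cup\mathcal W_D$ its heavy group if it contains $t$, and its light group otherwise. All these fleets produce the same message.

*Step 4: Each $\mathcal F_t$ can be served with peak $9$.* Every slot lies in at most $D$ of the windows. We schedule four kinds of EVs separately.

- EVs of types $\nu>j$ charge uniformly. Their load is at most $D\sum_{\nu>j}K^{-\nu}\le2DK^{-j-1}=1$.
- Light EVs of type $j$ charge uniformly. Their load is at most $DK^{-j-1}=1/2$.
- The heavy type-$j$ EV of level $r$ avoids $I_{r+K^j}(t)$. This set fills at most a fraction $2^{-gK^j}=\ell^{(j)}$ of its window. The windows are nested, so at most $K^j$ of these EVs charge in any slot. Their load is at most $4/3$.
- For $\nu<j$, let $s_\nu=\lceil K^{2\nu-j+1}\rceil$. Each type-$\nu$ EV of level $r$ avoids $U_{r+s_\nu}$, which is possible by (11) because $bs_\nu\ge cK^{2\nu}$. The sets $U_r$ are nested, so at most $s_\nu$ EVs of this type charge in any slot. The total load of these types is at most

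$$\frac43\sum_{\nu<j}K^{-\nu}s_\nu\le\frac43\sum_{\nu<j}\big(K^{\nu-j+1}+K^{-\nu}\big)\le\frac{16}3 .$$

The four loads sum to less than $9$.

*Step 5: The attack.* In $\mathcal F_t$, attack the $D$ heavy EVs of type $j$. Each has laxity $\ell^{(j)}$ and rated power at least $K^{-j}$. By (10), Lemma 3 applies to every $\mathcal W_r$. The load of these EVs in slot $t$, averaged over $t\in S$, is therefore at least $DK^{-j}/2=K/4$. ∎

***Proof of Theorem 4:*** The converse is a rearrangement of the lower bound in Theorem 3. For the upper bound, let $J=\lceil\log_2(1+2\ln T)\rceil$. Windows without EVs receive the zero summary and are omitted below. For every other window $I$, define

$$A_I=\sum_{i:\,\mathcal T_i=I}a_i,\qquad\tau_I(y)=\sum_{i:\,\mathcal T_i=I}\frac{a_i\,y}{y+k_i}\quad(y\ge0),$$

with $k_i$ as in (4). The function $\tau_I$ increases strictly from $0$ toward $A_I$. The summary consists of $A_I$ and the solutions $y_{I,j}$ of $\tau_I(y)=2^{-j}A_I$ for $j=1,\dots,J$. These $J+1$ numbers are continuous in the $a_i$ for fixed laxities.

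Put $y_{I,0}=\infty$. Let $\bar\tau_I(y)=2^{-j}A_I$ for the largest $j\le J$ with $y\le y_{I,j}$. This nondecreasing function is determined by the message and satisfies

$$\tau_I\le\bar\tau_I\le2\tau_I+2^{-J}A_I.\tag{12}$$

Fix a set $S$. Since $h_i\ge1$, EV $i$ appears in Lemma 1 with $q_i$ equal to the smallest nonnegative integer that is at least $u_i-h_i$. If $q_i\ge1$, then $m_i/k_i\le2^{1+h_i-u_i}<2^{2-q_i}$. Grouping the EVs by $q_i$ gives

$$\sum_ia_im_i\frac{m_i}{m_i+k_i}\le4|S|\sum_{q\ge0}\min\{1,2^{2-q}\}=16|S|.$$

Together with (7) and (12), this yields

$$\sum_I|S\cap I|\,\bar\tau_I(|S\cap I|)\le32|S|+2^{-J}(1+2\ln T)|S|\le33|S|.\tag{13}$$

For an ordering $\pi$ of all slots, let $r_{\pi,I}(t)$ be the rank of $t$ among the slots of $I$, and define

$$Y_\pi(t)=\sum_{I\ni t}\bar\tau_I\big(r_{\pi,I}(t)\big).$$

If $S$ is an initial segment of $\pi$, every $t\in S\cap I$ has rank at most $|S\cap I|$. Hence, (13) gives $\sum_{t\in S}Y_\pi(t)\le33|S|$.

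Given a probability vector $\theta$ on the slots, let $\pi$ order them by decreasing $\theta(t)$. Then $\theta$ is a nonnegative combination of indicators of initial segments, so $\sum_t\theta(t)Y_\pi(t)\le33$. By the minimax theorem for finite zero-sum games, some distribution of $\pi$ satisfies $\mathbb E\,Y_\pi(t)\le33$ for all $t$. These inequalities depend only on the message, so all EVs can select the same solution, for example the lexicographically first.

For each $\pi$, EV $i$ forms the schedule that is idle in the first $k_i-1$ slots of its window under $\pi$ and uniform in the others. By (5), this schedule is feasible, and at rank $r\ge k_i$ it draws at most $2a_i\le4a_ir/(r+k_i)$. The total load of these schedules in slot $t$ is thus at most $4Y_\pi(t)$.

Each EV adopts the average of its schedules under the common distribution, which is feasible because $\mathcal X_i$ is convex. The total load is at most $132$, and (6) gives $\kappa_d\le133$. ∎
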